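\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\large\bf A Short Proof of Asymptotic Normality for the Debiased Quantile Estimator with Missing Response and High-dimensional Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Su and Wang estimate a marginal quantile, with responses missing at random and high-dimensional covariates, by correcting an imputation equation with weights from a convex program. We give a short, self-contained proof of their asymptotic normality theorem. One convexity lemma handles both the pilot lasso and the weights, and shows that the rescaled weights converge uniformly over the sample. Monotonicity then yields one expansion of the estimating function on the whole real line, from which the limit law follows without a separate consistency argument. The proof uses no entropy bounds and no eigenvalue bounds for sample matrices. It also relaxes the sparsity condition $s^4\log p=o(\sqrt n)$ to $s^{8/3}\log p=o(\sqrt n)$ for the original tuning, and to $s^2\log p=o(\sqrt n)$ for a balancing tolerance of order $n^{-1/4}$.

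\medskip
\noindent{\it Key words and phrases:} balancing weights, contraction inequality, lasso, marginal quantile, missing at random.
\end{quotation}

\section{Introduction}

When responses are missing at random and there are many covariates, imputation from a penalized regression inherits the bias of the penalty. One remedy is augmented inverse probability weighting, studied by \citet{Farrell} for means and by \citet{Belloni} for quantiles. It requires a model for the selection probability. Another is to weight the residuals so that the covariates are approximately balanced, as \citet{Athey} do for linear models and \citet{HW} for single-index models.

\citet{SW} developed the second approach for a marginal quantile. Their Theorem~1 gives asymptotic normality with no model for the selection probability. The theorem is delicate because the weights depend on the responses, and because the estimating function is neither continuous nor monotone. Their proof shows that the program is feasible by means of inverse probability weights, proves consistency of the estimator, and then expands the estimating equation locally. The expansion uses the Cauchy--Schwarz inequality, for which the rescaled weights must converge faster than $n^{-1/4}$ in root mean square. Along the way it draws on a series of supplementary lemmas and on three applications of an entropy-based limit theorem.

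We show that much less is needed. The weights are determined by the pilot estimators and a Lagrange multiplier, and it is enough that the multiplier have $\ell_1$ error $o_p(1/\sqrt{\log p})$. The proof has three steps. First, a deterministic convexity lemma bounds the error of the lasso. Second, the same lemma bounds the error of the multiplier, and feasibility comes with it. This bound makes the weight errors small in the \emph{maximum} norm, and a contraction inequality shows that they are negligible at the true quantile. Third, the maximum norm bound and the monotonicity of indicators carry that conclusion to every other point. The resulting expansion is global, so it gives the existence of an approximate root, its consistency, its rate and its limit law together.

The ingredients have known sources. The dual form of the weights, their limit, and the use of the balance constraint to bound the bias are those of \citet{SW}. Related dual problems appear in \citet{WZ}, \citet{CNS} and \citet{GW}. Combining convexity with contraction on an $\ell_1$ ball is the method of \citet{vdG08}, extended to several indices in \citet{vdG13}; we use the contraction inequality of \citet{Maurer}. Measuring a remainder against the population estimating function goes back to \citet{Huber} and \citet{PP}. Our contribution is the shorter route through the maximum norm and the weaker sparsity condition that results. The supplementary lemmas of Su and Wang are mentioned only as their main text describes them, and none is used.

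Section~\ref{sec:method} recalls the estimator and Section~\ref{sec:asym} states the results. Section~\ref{sec:weights} contains two deterministic lemmas that identify the weights. The Appendix completes the proofs.

\section{Methodology}\label{sec:method}

Let $D_i=(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $D=(X,Y,\delta)$, where $X\in\R^p$, $p\ge2$, and $\delta\in\{0,1\}$ indicates that $Y$ is observed. The dimension and the law of $D$ may depend on $n$. Write
\[
P_ng=\frac1n\sum_{i=1}^ng(D_i),\qquad Pg=E[g(D)],\qquad a_n=\sqrt{\log(p)/n}.
\]
For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_0$ counts the nonzero entries. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

The response is missing at random: $\Pr(\delta=1\mid X,Y)=\pi(X)$. Given $X$, it has density $f(\cdot,X^\top\beta^0)$ and distribution function $h(\cdot,X^\top\beta^0)$, where $f$ is known. The target is the $\tau$-quantile $q_0$ of the marginal distribution function $F$ of $Y$, for a fixed $\tau\in(0,1)$. Put
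\[
I_q=I[Y\le q],\qquad h_q=h(q,X^\top\beta^0),\qquad \xi_q=I_q-h_q,
\]
so that $E[\xi_q\mid X,\delta]=0$. With $\dot h_u(t,u)=\partial h(t,u)/\partial u$, define
\[
A_{t,\beta}=\big(\dot h_u(t,X^\top\beta)X^\top,\,1\big)^\top,\qquad
v_{t,\beta}=h(t,X^\top\beta)\{1-h(t,X^\top\beta)\}.
\]
The estimator of \citet{SW} is constructed as follows.

\begin{description}
\item[Step 1.] Let $\hat\beta$ minimize $P_n\rho_\beta+\lambda\|\beta\|_1$, where $\rho_\beta=-\delta\log f(Y,X^\top\beta)$. Put $\hat h_q=h(q,X^\top\hat\beta)$, and let $\tilde q$ solve $P_n\hat h_q=\tau$. Write $\hat A=A_{\tilde q,\hat\beta}$ and $\hat v=v_{\tilde q,\hat\beta}$.

\item[Step 2.] For the complete cases take $\hat w_i=\hat z_i/n$, where $\hat z$ solves
\begin{equation}\label{eq:primal}
\min_z\ P_n[\delta\hat vz^2]\quad\text{subject to}\quad
P_n[(1-\delta z)\hat A]\in\mathcal B=[-\Delta,\Delta]^p\times\{0\}.
\end{equation}
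Here $z$ takes the value $z_i$ at observation $i$. The last coordinate of the constraint makes the weights sum to one.

\item[Step 3.] Let $\hat q$ minimize $|\hat F(q)-\tau|$, where
\[
\hat F(q)=P_n\big[\hat h_q+\delta\hat z(I_q-\hat h_q)\big].
\]
\end{description}
The last minimization may be over the parameter space $\mathcal Q$ or over $\R$. Since $\hat F$ has jumps, we allow any $\hat q$ that attains the infimum up to $o_p(n^{-1/2})$.

\section{Asymptotic Properties}\label{sec:asym}

We work under the conditions of \citet{SW}.
\begin{itemize}
\item[(A.1)] The quantile $q_0$ is interior to the compact set $\mathcal Q$, and $F$ is continuous and strictly increasing.
\item[(A.2)] $\inf_x\pi(x)>0$.
\item[(A.3)] (i) $h(q_0,x^\top\beta^0)$ is bounded away from $0$ and $1$. (ii) $\dot h_u$ is bounded. (iii) $\dot h_u$ and $f$ are Lipschitz on $\R^2$.
\item[(A.4)] (i) $\|X\|_\infty\le K$ almost surely. (ii) The eigenvalues of $E[XX^\top]$ are bounded away from $0$ and $\infty$.
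\item[(A.5)] The loss $\rho_\beta$ is convex in $\beta$. (i) For some $c,c_m>0$, we have $P(\rho_\beta-\rho_{\beta^0})\ge c_m\|\beta-\beta^0\|_2^2$ whenever $\|\beta-\beta^0\|_1\le c$. (ii) $|\rho_\beta-\rho_{\beta'}|\le L_\rho|X^\top(\beta-\beta')|$ for all $\beta,\beta'$.
\end{itemize}

Write $A=A_{q_0,\beta^0}$ and $v=v_{q_0,\beta^0}$. Let $\eta^*\in\R^{p+1}$ minimize $P\ell_\eta$, where
\[
\ell_\eta=\frac{\delta(A^\top\eta)^2}{4v}-A^\top\eta .
\]
Set $s=\|\beta^0\|_0\vee\|\eta^*\|_0$ and
\[
r=\frac{A^\top\eta^*}{2v},\qquad T=E[f(q_0,X^\top\beta^0)],\qquad
V=E[\delta vr^2]+\Var(h_{q_0}),\qquad \sigma^2=V/T^2 .
\]

\begin{remark}\label{rem:conv}
We make explicit two conventions that are implicit in \citet{SW}.

First, the conditions hold uniformly in $n$, and $T$, the density of $Y$ at $q_0$, stays away from zero. Their statement divides by $T$, and their proof by $T+o_p(1)$.

Second, the rule $\lambda\asymp a_n$ has its usual meaning in lasso theory: the loss is averaged and the constant is large enough. We show that $\lambda\ge17L_\rho Ka_n$ suffices. This is used only to prove
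\begin{equation}\label{eq:lasso}
\|\hat\beta-\beta^0\|_1=O_p(sa_n),
\end{equation}
and the theorems below hold for every $\hat\beta$ satisfying \eqref{eq:lasso}. They therefore cover any choice of $\lambda$ for which the lasso bound that starts the original proof is valid.
\end{remark}

\begin{theorem}\label{thm:main}
Let (A.1)--(A.5) hold, let the smallest eigenvalue of $E[AA^\top]$ be bounded away from zero, and let $\lambda\asymp a_n$. Suppose that
\begin{equation}\label{eq:window}
sa_n=o(\Delta)\qquad\text{and}\qquad s\Delta\sqrt{\log p}=o(1).
\end{equation}
Then \eqref{eq:primal} has a unique solution with probability tending to one, and
\[
\sqrt n\,\sigma^{-1}(\hat q-q_0)\stackrel{d}{\longrightarrow}N(0,1).
\]
In particular, this holds if $s^4\log p=o(\sqrt n)$ and $\Delta\asymp n^{-5/16}(\log p)^{1/8}$.
\end{theorem}

The last assertion is Theorem~1 of \citet{SW}. For their $\Delta$,
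\[
\frac{sa_n}{\Delta}\asymp s\Big(\frac{\log p}{\sqrt n}\Big)^{3/8},\qquad
s\Delta\sqrt{\log p}\asymp s\Big(\frac{\log p}{\sqrt n}\Big)^{5/8},
\]
so \eqref{eq:window} already holds when $s^{8/3}\log p=o(\sqrt n)$. For $\Delta\asymp n^{-1/4}$, both parts of \eqref{eq:window} reduce to $s^2\log p=o(\sqrt n)$. Su and Wang report that their sparsity condition can be weakened by data splitting; no splitting is needed here.

Their variance estimator is $\hat\sigma^2=\hat V/\hat T^2$, where
\[
\hat T=P_nf(\tilde q,X^\top\hat\beta),\qquad
\hat V=P_n[\delta\hat v\hat z^2]+P_n\hat h_{\tilde q}^2-(P_n\hat h_{\tilde q})^2 .
\]
Its consistency, their Theorem~2, extends to the same range.

\begin{theorem}\label{thm:var}
In the setting of Theorem~\ref{thm:main}, $\hat\sigma^2-\sigma^2=o_p(1)$.
\end{theorem}

\section{Derivation of the optimal weights}\label{sec:weights}

Both lemmas in this section are deterministic. The first produces the weights from a lasso problem. Let $\hat\ell_\eta$ be $\ell_\eta$ with $(\hat A,\hat v)$ in place of $(A,v)$.

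\begin{lemma}\label{lem:dual}
Suppose that $\hat v>0$ at every observation and that $\hat\eta$ minimizes $P_n\hat\ell_\eta+\Delta\sum_{j\le p}|\eta_j|$. Then $\hat r=\hat A^\top\hat\eta/(2\hat v)$, evaluated at the complete cases, is the unique solution of \eqref{eq:primal}.
\end{lemma}

\begin{proof}
The penalty equals $\max_{b\in\mathcal B}b^\top\eta$. The first-order condition therefore says that $\hat b=P_n[(1-\delta\hat r)\hat A]$ lies in $\mathcal B$ and maximizes $b^\top\hat\eta$ there. In particular $\hat r$ is feasible. If $z$ is feasible and $b=P_n[(1-\delta z)\hat A]$, then
\[
P_n[\delta\hat vz^2]-P_n[\delta\hat v\hat r^2]-P_n[\delta\hat v(z-\hat r)^2]
=2P_n[\delta\hat v\hat r(z-\hat r)]=(\hat b-b)^\top\hat\eta\ge0.\qedhere
\]
\end{proof}

The second lemma will locate both $\hat\beta$ and $\hat\eta$.

\begin{lemma}\label{lem:sphere}
Let $M:\R^m\to\R$ be convex, let $J\subseteq\{1,\dots,m\}$, and let $\mu,\kappa>0$. Suppose that $S=\{j:\theta^0_j\ne0\text{ or }j\notin J\}$ has at most $k$ elements, $k\ge1$, and put $R=4k\mu/\kappa$. If
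\[
M(\theta^0+d)-M(\theta^0)\ge\kappa\|d\|_2^2-\mu R/2\qquad\text{whenever }\|d\|_1=R,
\]
then $M(\theta)+\mu\sum_{j\in J}|\theta_j|$ has a minimizer, and every minimizer satisfies $\|\theta-\theta^0\|_1<R$.
\end{lemma}

\begin{proof}
Let $\|d\|_1=R$. In moving from $\theta^0$ to $\theta^0+d$, the sum $\sum_{j\in J}|\theta_j|$ increases by at least $\sum_{j\notin S}|d_j|-\sum_{j\in S}|d_j|\ge R-2\sqrt k\|d\|_2$. The penalized function thus increases by at least
\[
\kappa\|d\|_2^2-2\mu\sqrt k\|d\|_2+\mu R/2\ \ge\ \mu R/2-\mu^2k/\kappa=\mu R/4>0 .
\]
By convexity it exceeds its value at $\theta^0$ whenever $\|d\|_1\ge R$, and by continuity it attains its minimum over the ball.
\end{proof}

\section*{Appendix. Proof of Main Results}

Let $\eps_i$ and $\eps_{il}$ be independent random signs. Apart from Lindeberg's theorem, we use the following general inequalities. For (I1) see \citet[Lemma~2.3.1]{vdVW}, and for (I2) and (I4) see \citet[Chapters~2--3]{BLM}.
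\begin{itemize}
\item[(I1)] Symmetrization: $E\sup_g|(P_n-P)g|\le2n^{-1}E\sup_g|\sum_i\eps_ig(D_i)|$.
\item[(I2)] For real $x_{ij}$, $E\max_{j\le m}|\sum_i\eps_ix_{ij}|\le\{2\log(2m)\max_j\sum_ix_{ij}^2\}^{1/2}$.
\item[(I3)] Doob's inequality: for real $x_i$, $E\max_j|\sum_{i\le j}\eps_ix_i|\le2(\sum_ix_i^2)^{1/2}$.
\item[(I4)] Efron--Stein: a function of $n$ independent variables that changes by at most $b$ when one of them is replaced has variance at most $nb^2/2$.
\item[(I5)] Contraction \citep[Theorem~3]{Maurer}: if real functions $g_i$ and $\R^k$-valued functions $\phi_i$ on a countable set satisfy $|g_i(\theta)-g_i(\theta')|\le\|\phi_i(\theta)-\phi_i(\theta')\|_2$, then $E\sup_\theta\sum_i\eps_ig_i(\theta)\le\sqrt2\,E\sup_\theta\sum_{i,l}\eps_{il}\phi_{il}(\theta)$.
\end{itemize}
By continuity in $\theta$ and right continuity in $q$, the suprema in the next lemma may be taken over countable sets.

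\begin{lemma}\label{lem:max}
(i) Let $H=H(D)$ be a $k\times m$ matrix. If $|g_\theta-g_{\theta'}|\le\|H(\theta-\theta')\|_2$ on the ball $\|\theta-\theta^0\|_1\le R$ in $\R^m$, then
\[
E\sup_{\|\theta-\theta^0\|_1\le R}|(P_n-P)(g_\theta-g_{\theta^0})|\le8R\big\{k\log(2m)\,E\|H\|_\infty^2/n\big\}^{1/2}.
\]
(ii) Let $W$ be a function of $(X,\delta)$, let $\mathcal J$ be an interval, and let $g_q$ be either $I_q$ or $h_q$. Then
\[
E\sup_{q,q'\in\mathcal J}|(P_n-P)[W(g_q-g_{q'})]|\le8\big\{E\big[W^2I[Y\in\mathcal J]\big]/n\big\}^{1/2}.
\]
\end{lemma}

\begin{proof}
(i) Apply (I1). The symmetrized sum vanishes at $\theta^0$, so removing the absolute value costs a factor of at most $2$. Applying (I5) given the data, with $\phi_i(\theta)=H(D_i)(\theta-\theta^0)$, bounds the left side by
\[
\frac{4\sqrt2\,R}{n}\,E\max_{j\le m}\Big|\sum_{i,l}\eps_{il}H_{lj}(D_i)\Big|.
\]
Now use (I2) and Jensen's inequality.

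(ii) For $g_q=I_q$, apply (I1) and list the observations with $Y_i\in\mathcal J$ in increasing order of $Y_i$. Each symmetrized sum is a difference of two partial sums of the $\eps_iW_i$, so (I3) and Jensen's inequality give the bound. The process for $h_q$ is the conditional expectation of the process for $I_q$ given all $(X_i,\delta_i)$, and hence obeys the same bound.
\end{proof}

Taking $W=1$ and $\mathcal J=\R$ in (ii), and letting $q'\to-\infty$, gives
\begin{equation}\label{eq:gc}
\sup_q|(P_n-P)I_q|+\sup_q|(P_n-P)h_q|=O_p(n^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
\psi_q=h_q+\delta r\xi_q,\qquad U_n=(P_n-P)\psi_{q_0},\qquad \omega(q)=n^{-1/2}+|F(q)-\tau|.
\]
Since $E[\xi_q\mid X,\delta]=0$, we have $P\psi_q=F(q)$ and $\Var(\psi_{q_0})=V$. The aim is the expansion
\begin{equation}\label{eq:expansion}
\sup_{q\in\R}\frac{|\hat F(q)-F(q)-U_n|}{\omega(q)}=o_p(1).
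\end{equation}
After recording some consequences of the conditions, we treat the pilots in (a) and the weights in (b). We then prove \eqref{eq:expansion} in (c) and deduce the theorem in (d).

A density on $\R$ with Lipschitz constant $L$ is at most $\sqrt L$. Thus, by (A.3), the functions $f$, $h$ and $\dot h_u$ are all bounded and Lipschitz. In particular $F'$ is Lipschitz, with $F'(q_0)=T\ge c$. As $F$ is increasing, for all $q$,
\begin{equation}\label{eq:F}
|F(q)-\tau-T(q-q_0)|\le C(q-q_0)^2,\qquad |q-q_0|\wedge1\le C|F(q)-\tau|.
\end{equation}

Let $\Gamma=E[\delta AA^\top/(4v)]$. By (A.2), $4v\le1$ and the eigenvalue assumption, the eigenvalues of $\Gamma$ are at least some constant $\kappa>0$. Hence
\begin{equation}\label{eq:curv}
2\Gamma\eta^*=E[A],\qquad P(\ell_{\eta^*+d}-\ell_{\eta^*})=d^\top\Gamma d\ge\kappa\|d\|_2^2 .
\end{equation}
The last coordinate of the first equation reads $E[\delta r]=1$. So $s\ge1$ and $V\ge cE[\delta r^2]\ge c$. By (A.3)(ii) and (A.4)(ii), $E(A^\top d)^2\le C\|d\|_2^2$ for all $d$. This gives $\|E[A]\|_2\le C$, and hence $\|\eta^*\|_2\le C$. Split $\eta$ as $(\gamma,\alpha)\in\R^p\times\R$ and put $G=1+|X^\top\gamma^*|$. By (A.4),
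\[
E[G^2]\le C,\qquad G\le C\sqrt s .
\]

For $\theta=(t,\beta,\gamma,\alpha)$ let
\[
r_\theta=\frac{\dot h_u(t,X^\top\beta)X^\top\gamma+\alpha}{2v_{t,\beta}},
\]
so that $r=r_{\theta^0}$ for $\theta^0=(q_0,\beta^0,\eta^*)$. On an $\ell_1$ ball $\Theta$ of small constant radius about $\theta^0$, we have $v_{t,\beta}\ge c$ and $|X^\top\gamma|+|\alpha|\le CG$. Therefore, on $\Theta$, $|r_\theta|\le CG$ and
\begin{equation}\label{eq:lip}
|r_\theta-r_{\theta'}|\le CG\big\{|t-t'|+|X^\top(\beta-\beta')|\big\}+C\big\{|X^\top(\gamma-\gamma')|+|\alpha-\alpha'|\big\}.
\end{equation}
Finally, \eqref{eq:window} implies $s\Delta\to0$, $sa_n\to0$ and $s\Delta a_n=o(n^{-1/2})$.

\medskip
(a) \emph{The pilots.} Put $R=4s\lambda/c_m\to0$, and let $\Xi$ be the supremum of $|(P_n-P)(\rho_\beta-\rho_{\beta^0})|$ over $\|\beta-\beta^0\|_1\le R$. By (A.5)(i), on this ball,
\[
P_n(\rho_\beta-\rho_{\beta^0})\ge c_m\|\beta-\beta^0\|_2^2-\Xi .
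\]
Lemma~\ref{lem:max}(i) with $H=L_\rho X^\top$ gives $E\Xi\le8L_\rho KR\{\log(2p)/n\}^{1/2}$, and (I4) gives $\Var(\Xi)\le2(L_\rho KR)^2/n$. If $p\to\infty$, it follows that $\Xi\le\{8+o_p(1)\}L_\rho KRa_n$. So $\Xi\le\lambda R/2$ with probability tending to one, and Lemma~\ref{lem:sphere} yields \eqref{eq:lasso}.\footnote{If $p$ is bounded, take $R=bn^{-1/2}$ instead. On the sphere of radius $R$ the penalized loss exceeds its value at $\beta^0$ by at least $c_mR^2/p-\Xi-\lambda R$. By Markov's inequality this is positive with probability arbitrarily near one when $b$ is large, and convexity again gives \eqref{eq:lasso}. Any sequence $p$ reduces to these two cases along subsequences.}

Since $P_n\hat h_{\tilde q}=\tau$, \eqref{eq:lasso} and \eqref{eq:gc} give
\[
|F(\tilde q)-\tau|\le\sup_q|(P_n-P)h_q|+C\|\hat\beta-\beta^0\|_1=O_p(sa_n).
\]
By \eqref{eq:F} and \eqref{eq:window}, therefore,
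\begin{equation}\label{eq:pilot}
e_n:=|\tilde q-q_0|+\|\hat\beta-\beta^0\|_1=O_p(sa_n)=o_p(\Delta).
\end{equation}

\medskip
(b) \emph{The weights.} Now put $R=4(s+1)\Delta/\kappa\to0$. We may assume that $e_n\le R$ and that $\Theta$ contains the ball of radius $2R$ about $\theta^0$. The gradients of $\ell_\eta$ and $\hat\ell_\eta$ in $\eta$ are both of the form $(\delta r_\theta-1)A_{t,\beta}$, at $\theta=(q_0,\beta^0,\eta)$ and $\theta=(\tilde q,\hat\beta,\eta)$ respectively. So \eqref{eq:lip} and $|r_\theta|\le CG$ show that, for $\eta,\eta'$ within $\ell_1$ distance $R$ of $\eta^*$,
\[
\|\nabla\hat\ell_\eta-\nabla\ell_\eta\|_\infty\le CGe_n,\qquad
|\ell_\eta-\ell_{\eta'}|\le CG|A^\top(\eta-\eta')|.
\]
The first bound lets us replace $\hat\ell$ by $\ell$. The second lets us replace $P_n$ by $P$, by Lemma~\ref{lem:max}(i) with $H=CGA^\top$. Thus, uniformly in $\|d\|_1\le R$,
\begin{align*}
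P_n(\hat\ell_{\eta^*+d}-\hat\ell_{\eta^*})
&\ge P(\ell_{\eta^*+d}-\ell_{\eta^*})-CRe_nP_nG-O_p(Ra_n)\\
&\ge\kappa\|d\|_2^2-o_p(\Delta R),
\end{align*}
by \eqref{eq:curv} and \eqref{eq:pilot}. Apply Lemma~\ref{lem:sphere} with $\mu=\Delta$ and $k=s+1$, and then Lemma~\ref{lem:dual}. With probability tending to one, \eqref{eq:primal} has the unique solution
\[
\hat z=\hat r=r_{\hat\theta},\qquad\text{where }\hat\theta=(\tilde q,\hat\beta,\hat\eta)\text{ satisfies }\|\hat\theta-\theta^0\|_1\le2R .
\]

We need two consequences. First, by \eqref{eq:lip},
\begin{equation}\label{eq:sup}
\max_{i\le n}|\hat r(X_i)-r(X_i)|\le C\sqrt s\,e_n+CR=O_p(s\Delta)=o_p(1).
\end{equation}
Second, the functions $g_\theta=\delta r_\theta\xi_{q_0}$ have mean zero. By \eqref{eq:lip} they satisfy the hypothesis of Lemma~\ref{lem:max}(i) on the ball of radius $2R$, with $k=4$, $m=2p+2$ and $\|H\|_\infty\le CG$. Hence
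\begin{equation}\label{eq:noise}
P_n[\delta(\hat r-r)\xi_{q_0}]=O_p(s\Delta a_n)=o_p(n^{-1/2}).
\end{equation}

\medskip
(c) \emph{The expansion.} Rearranging the definition of $\hat F$ gives
\[
\hat F(q)-F(q)-U_n=P_n[\delta(\hat r-r)\xi_{q_0}]+N_1(q)+N_2(q)+N_3(q),
\]
where
\begin{align*}
N_1(q)&=P_n[(1-\delta\hat r)(\hat h_q-h_q)],\\
N_2(q)&=P_n[\delta(\hat r-r)(\xi_q-\xi_{q_0})],\\
N_3(q)&=(P_n-P)(\psi_q-\psi_{q_0}).
\end{align*}
By \eqref{eq:noise}, it remains to show that $\sup_q|N_j(q)|/\omega(q)=o_p(1)$ for each $j$.

For $N_1$, the mean value theorem and (A.3) give
\[
\big|\hat h_q-h_q-\dot h_u(\tilde q,X^\top\hat\beta)X^\top(\hat\beta-\beta^0)\big|\le Ce_n\{e_n+(|q-q_0|\wedge1)\}.
\]
The constraint in \eqref{eq:primal} bounds the contribution of the linear term by $\Delta e_n$. So, by \eqref{eq:F},
\[
|N_1(q)|\le\Delta e_n+Ce_n\{e_n+\omega(q)\}\,P_n|1-\delta\hat r|.
\]
This suffices, because $P_n|1-\delta\hat r|=O_p(1)$ by \eqref{eq:sup}, while $\Delta e_n$ and $e_n^2$ are $o_p(n^{-1/2})$ by \eqref{eq:pilot}.

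For $N_2$, both $I_q$ and $h_q$ are nondecreasing in $q$, so their increments from $q_0$ have the same sign at every observation. By \eqref{eq:gc}, uniformly in $q$,
\[
P_n|\xi_q-\xi_{q_0}|\le|P_n(I_q-I_{q_0})|+|P_n(h_q-h_{q_0})|\le2|F(q)-\tau|+O_p(n^{-1/2}).
\]
Multiplying by \eqref{eq:sup} gives the claim.

For $N_3$, write $\psi_q=(1-\delta r)h_q+\delta rI_q$ and apply Lemma~\ref{lem:max}(ii) with $W=1-\delta r$ and $W=\delta r$. In both cases $E[W^2]\le C$. Taking $\mathcal J=\R$ gives $\sup_q|N_3(q)|=O_p(n^{-1/2})$, which suffices for $|q-q_0|>n^{-1/4}$, where $\omega(q)\ge cn^{-1/4}$. On the remaining interval $\mathcal J$, boundedness of $f$ gives $\Pr(Y\in\mathcal J\mid X,\delta)\le Cn^{-1/4}$. Hence $\sup_{q\in\mathcal J}|N_3(q)|=O_p(n^{-5/8})$. This proves \eqref{eq:expansion}.

\medskip
(d) \emph{The limit law.} Since $|\psi_{q_0}|\le C\sqrt s=o(\sqrt n)$ and $c\le V\le C$, Lindeberg's theorem gives $\sqrt{n/V}\,U_n\to N(0,1)$ in distribution. The point $q^\circ=q_0-U_n/T$ lies in $\mathcal Q$ with probability tending to one. By \eqref{eq:expansion} and \eqref{eq:F}, it satisfies $\hat F(q^\circ)-\tau=o_p(n^{-1/2})$. The same is then true of $\hat q$, by its definition. Evaluating \eqref{eq:expansion} at $\hat q$ gives
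\[
\{1+o_p(1)\}\{F(\hat q)-\tau\}=-U_n+o_p(n^{-1/2}).
\]
The second inequality in \eqref{eq:F} now shows that $\hat q-q_0=O_p(n^{-1/2})$, and the first that
\[
\hat q-q_0=-U_n/T+o_p(n^{-1/2}).
\]
Slutsky's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Replacing $(\tilde q,\hat\beta)$ by $(q_0,\beta^0)$ changes the values of $f$, $h$ and $v$ by at most $Ce_n$. Together with \eqref{eq:sup} and $P_nr^2=O_p(1)$, this gives
\[
\hat T=P_nf(q_0,X^\top\beta^0)+o_p(1),\qquad
\hat V=P_n[\delta vr^2]+P_nh_{q_0}^2-(P_nh_{q_0})^2+o_p(1).
\]
Each average has variance at most $Cs/n\to0$, since $f$ and $h$ are bounded and $E[r^4]\le CsE[G^2]$. Thus $\hat T-T$ and $\hat V-V$ are $o_p(1)$. The result follows because $T\ge c$ and $V\le C$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Athey et al.(2018)]{Athey}
Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80, 597--623.

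\bibitem[Belloni et al.(2017)]{Belloni}
Belloni, A., Chernozhukov, V., Fern\'andez-Val, I. and Hansen, C. (2017). Program evaluation and causal inference with high-dimensional data. \emph{Econometrica} 85, 233--298.

\bibitem[Boucheron et al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Chernozhukov et al.(2022)]{CNS}
Chernozhukov, V., Newey, W. K. and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. \emph{Econometrica} 90, 967--1027.

\bibitem[Farrell(2015)]{Farrell}
Farrell, M. H. (2015). Robust inference on average treatment effects with possibly more covariates than observations. \emph{J. Econometrics} 189, 1--23.

\bibitem[Giessing and Wang(2023)]{GW}
Giessing, A. and Wang, J. (2023). Debiased inference on heterogeneous quantile treatment effects with regression rank scores. \emph{J. R. Stat. Soc. B} 85. arXiv:2102.01753.

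\bibitem[Hirshberg and Wager(2018)]{HW}
Hirshberg, D. A. and Wager, S. (2018). Debiased inference of average partial effects in single-index models. arXiv:1811.02547.

\bibitem[Huber(1967)]{Huber}
Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 1, 221--233.

\bibitem[Maurer(2016)]{Maurer}
Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

\bibitem[Pakes and Pollard(1989)]{PP}
Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.

\bibitem[Su and Wang(2020)]{SW}
Su, M. and Wang, Q. (2020). A convex programming solution based debiased estimator for quantile with missing response and high-dimensional covariables. arXiv:2012.05677.

\bibitem[van de Geer(2008)]{vdG08}
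van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} 36, 614--645.

\bibitem[van de Geer(2012)]{vdG13}
van de Geer, S. (2012). Generic chaining and the $\ell_1$-penalty. arXiv:1205.3703.

\bibitem[van der Vaart and Wellner(1996)]{vdVW}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wang and Zubizarreta(2020)]{WZ}
Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. \emph{Biometrika} 107, 93--105.

\end{thebibliography}
\end{document}
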